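# Sharp Capacity of Dense Sequence Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dense sequence memory of Chaudhry et al. (2023), a deterministic network of $N$ binary neurons that replays a stored sequence of random patterns. Its capacity was predicted from a Gaussian approximation, and only lower bounds have been proved. We settle the four predicted scaling laws. Three are correct. The fourth, for the sequence capacity of the exponential network, is false: the true order is $2^{N/2}/\sqrt N$ rather than $(1.964\ldots)^N/N$. We then allow recall errors. For interactions of degree $d\ge2$, we prove that a scalar recursion governs the dynamics for polynomially many steps. This gives an exact threshold of $\alpha_dN^d$ transitions for libraries of long sequences. Finally, we show that a single cycle is replayed forever, from every nearby cue, up to a $1-o_d(1)$ fraction of this threshold.

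## 1 Introduction

Associative memories retrieve stored information from partial cues. They are basic models in neuroscience (Amari, 1972; Hopfield, 1982; Sompolinsky and Kanter, 1986). Their *dense* versions, which pass pattern overlaps through a steep nonlinearity, have much larger capacity (Krotov and Hopfield, 2016; Demircigil et al., 2017) and are closely related to attention (Ramsauer et al., 2021). In many applications the object to be remembered is a sequence. Each output then becomes the next cue, so an error at one step affects every later step.

We consider the DenseNet of Chaudhry et al. (2023). Let $\xi^\mu$, $\mu\in\mathbb Z_P$, be independent and uniform on $\{\pm1\}^N$. The network updates its state by $x\mapsto T(x)$, where

$$
T(x)_i=\operatorname{sign}h_i(x),\qquad h_i(x)=\sum_{\mu}\xi_i^{\mu+1}f\big(\langle\xi^\mu,x\rangle_i\big),\qquad \langle y,x\rangle_i=\frac1{N-1}\sum_{j\ne i}y_jx_j. \tag{1}
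$$

Here $\operatorname{sign}0=1$. The interaction is either polynomial, $f(m)=m^d$, or exponential, $f(m)=e^{\lambda(N-1)(m-1)}$.

Fix $\kappa\in(0,1)$. The *transition capacity* $P_T$ is the largest $P\le2^N$ for which $T(\xi^0)=\xi^1$ with probability at least $1-\kappa$. The *sequence capacity* $P_S$ is defined in the same way, but requires $T(\xi^\nu)=\xi^{\nu+1}$ for all $\nu$ simultaneously. By treating the interference between patterns as Gaussian and a union bound as tight, Chaudhry et al. predicted

$$
P_T\sim\frac{N^d}{2(2d-1)!!\log N},\qquad P_S\sim\frac{N^d}{2(d+1)(2d-1)!!\log N} \tag{2}
$$

for the polynomial network. For the exponential network with $\lambda=1$, they predicted

$$
P_T\sim\frac{\beta^{N-1}}{2\log N},\qquad P_S\sim\frac{\beta^{N-1}}{2N\log\beta},\qquad\text{where }\ \beta=\frac{2}{1+e^{-4\lambda}}. \tag{3}
$$

They proved the lower bounds in (2). Their simulations departed from (3), which they attributed to finite-size effects, and they asked for an analysis beyond the Gaussian approximation. For the classical symmetric network, corresponding questions were answered by McEliece et al. (1987) and Bovier (1999). For static memories at exponential load, Lucibello and Mézard (2024) studied the difference between retrieving a typical pattern and retrieving all patterns.

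Less is known when a fraction of the neurons may be wrong. For symmetric networks, Newman (1988) and Komlós and Paturi (1988) showed that such tolerance removes the logarithm, with constants that are not sharp. For sequences, sharp predictions come from the non-rigorous generating functional method. Düring et al. (1998) applied it to $d=1$, and Mishima et al. (2026) obtained one-parameter dynamics for a dense network. That method fixes the number of steps before letting $N\to\infty$. We are not aware of a proof of a sharp threshold for the dense network, or of an analysis that is sharp over a growing number of steps.

### 1.1 Our contribution

**Exact recall.** We prove both laws in (2) and the first law in (3). The second law in (3) holds if and only if $\beta\le\sqrt2$. For larger $\beta$, including the original choice $\lambda=1$, we determine $P_S$ with its constant.

**The threshold for recall with errors.** For every $d\ge2$ we identify a critical load $\alpha_d$. Below it, the network follows the stored sequence for $N^{1/40}$ steps from every stored cue. Above it, the overlap becomes arbitrarily small after boundedly many steps.

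The update is discontinuous and reuses the same binary patterns at every step. We handle this by bounding the probability of each complete trajectory, multiplicatively, by its weight in a model with independent neurons.

**Permanent recall.** We show that a single cycle is replayed for all time from every nearby cue. The load at which we prove this is asymptotically optimal as $d\to\infty$.

**Future directions.** For fixed $d$, we do not prove that one cycle of length $\alpha N^d$ is traversed completely for every $\alpha<\alpha_d$. Our results on recall with errors also exclude $d=1$. We have not optimized the exponent $1/40$.

### 1.2 Organization

Section 2 states the results. Section 3 treats exact recall, and Section 4 treats recall with errors. The appendices prove two comparison lemmas and the theorem on permanent recall.

### 1.3 Notation

We write $\langle y,x\rangle=N^{-1}\sum_jy_jx_j$, so that $|\langle y,x\rangle_i-\langle y,x\rangle|\le2/N$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\operatorname{dist}$ denotes Hamming distance. *Row $i$* is the vector $(\xi_i^\mu)_\mu$. The variable $Z$ is standard normal, with distribution function $\Phi$.

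Unless stated otherwise, limits are taken as $N\to\infty$ with the other parameters fixed. The positive constants $c,C$ may depend on those parameters. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Main results

### 2.1 Exact recall

**Theorem 2.1.** *Let $f(m)=m^d$ with $d\ge1$ an integer. Both relations in (2) hold for every $\kappa\in(0,1)$.*

**Theorem 2.2.** *Let $f(m)=e^{\lambda(N-1)(m-1)}$ with $\lambda>0$, and let $\beta$ be as in (3). For every $\kappa\in(0,1)$, we have $P_T\sim\beta^{N-1}/(2\log N)$ and*

$$
P_S\sim\begin{cases}\dfrac{\beta^{N-1}}{2N\log\beta},&\lambda\le\frac14\log(1+\sqrt2),\\[3mm] 2\sqrt{\log\dfrac1{1-\kappa}}\;\dfrac{2^{N/2}}{\sqrt N},&\lambda>\frac14\log(1+\sqrt2).\end{cases}
$$

**Remark 2.1.** The critical value of $\lambda$ is about $0.22$ and corresponds to $\beta=\sqrt2$. Above it, recall first fails because two patterns differ in a single bit. The capacity then depends on $\kappa$, so there is no sharp transition.

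### 2.2 Recall with errors

In this subsection and the next, $f(m)=m^d$ with $d\ge2$, and $P/N^d\to\alpha\in(0,\infty)$. Put $\sigma^2=(2d-1)!!\,\alpha$ and define

$$
m_0=1,\qquad m_{t+1}=\Psi(m_t),\qquad \Psi(m)=\operatorname{erf}\Big(\frac{m^d}{\sqrt2\,\sigma}\Big).
$$

The critical values are

$$
\sigma_d=\max_{y>0}\frac{\operatorname{erf}(y)^d}{\sqrt2\,y},\qquad \alpha_d=\frac{\sigma_d^2}{(2d-1)!!}. \tag{4}
$$

For example, $\alpha_2\approx0.084$ and $\alpha_3\approx0.013$.

The next theorem allows several stored sequences. Start with a cycle of at most $2P$ independent patterns, and keep any fixed set of $P$ transitions in the sum (1). This includes the single cycle and every library of disjoint sequences. Call $(\nu,t)$ a *run* if all transitions along $\nu\to\cdots\to\nu+t$ are stored. Its overlap is $M_t^\nu=\langle\xi^{\nu+t},T^t(\xi^\nu)\rangle$.

**Theorem 2.3.**

*(a) If $\alpha<\alpha_d$, then $m_t$ decreases to a positive limit, and*

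$$
\max_{\text{runs }(\nu,t):\ t\le N^{1/40}}|M_t^\nu-m_t|\longrightarrow0\quad\text{in probability}.
$$

*(b) If $\alpha>\alpha_d$, then $m_t$ decreases to zero. For every fixed $t$, the maximum of $|M_t^\nu-m_t|$ over runs $(\nu,t)$ tends to zero in probability.*

**Remark 2.2.** Consider a library whose sequence lengths diverge and are at most $N^{1/40}$. Its capacity is exactly $\alpha_dN^d$ to leading order. Below that load every sequence is recalled to its end, and above it none is.

### 2.3 Permanent recall

We return to a single cycle. The network has *permanent recall* if there are constants $0<\delta_0\le\delta_1<1/2$ such that, w.h.p., for all $\nu$ and $x$,

$$
\operatorname{dist}(x,\xi^\nu)\le\delta_0N\quad\Longrightarrow\quad \operatorname{dist}(T^t(x),\xi^{\nu+t})\le\delta_1N\ \text{ for all }t\ge0.
$$

**Theorem 2.4.** *For every $d\ge2$, permanent recall holds if $\sigma^{-2}>16\log(10ed)$ and fails if $\alpha>\alpha_d$. There is an absolute constant $C$ such that, for all large $d$, it holds whenever*

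$$
\sigma^{-2}>2\log d+4\log\log d+C.
$$

*Moreover, $\sigma_d^{-2}\ge2\log d-4\log\log d$ for all large $d$.*

**Remark 2.3.** It follows that both $\alpha_d$ and the critical load for permanent recall equal

$$
\frac{1+O(\log\log d/\log d)}{2(2d-1)!!\,\log d}.
$$

Thus tolerating errors replaces the factor $(d+1)\log N$ in (2) by $\log d$.

## 3 Proof of Theorems 2.1 and 2.2

### 3.1 The crosstalk and two comparison lemmas

Let $V=\mathbb Ef(m)^2$, where $m$ is an average of $N-1$ independent signs. Then $V\sim(2d-1)!!N^{-d}$ in the polynomial case, and $V=\beta^{-(N-1)}$ in the exponential case. Define the crosstalk by

$$
X_{i\nu}=-\xi_i^{\nu+1}\sum_{\mu\ne\nu}\xi_i^{\mu+1}f^i_{\mu\nu},\qquad f^i_{\mu\nu}=f(\langle\xi^\mu,\xi^\nu\rangle_i).
$$

Bit $i$ of $T(\xi^\nu)$ is correct if $X_{i\nu}<1$ and wrong if $X_{i\nu}>1$.

The coefficients $f^i_{\mu\nu}$ do not involve row $i$. For any coefficients $a_\mu$ with this property, Hoeffding's inequality gives

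$$
\mathbb P\Big(\Big|\sum_\mu a_\mu\xi_i^{\mu+1}\Big|\ge u\ \Big|\ \text{other rows}\Big)\le2\exp\Big(-\frac{u^2}{2\sum_\mu a_\mu^2}\Big). \tag{5}
$$

Our first lemma says when the resulting union bound is tight. It is proved in Appendix B.

**Lemma 3.1.** *Fix $r\in[0,1)$. Let $n=n_1n_2\to\infty$ with $n_1\ge n^{r-o(1)}$. Suppose that deterministic vectors $a_{jk}$, $j\le n_1$, $k\le n_2$, satisfy uniformly*

$$
\|a_{jk}\|^2=(1+o(1))v,\qquad \|a_{jk}\|_\infty^2\log n=o(v).
$$

*Suppose also that $a_{jk}\cdot a_{j'k'}=0$ for $j\ne j'$, and that $a_{jk}\cdot a_{jk'}\le(r+o(1))v$ for $k\ne k'$. If $\chi$ is a vector of independent signs, then for every $\eta>0$, w.h.p.*

$$
\max_{j,k}a_{jk}\cdot\chi\ge(1-\eta)\sqrt{2v\log n}.
$$

The second lemma is a form of Lindeberg's replacement method (see Chatterjee, 2006). It allows each pattern to be the output of one transition and the input of the next.

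Let $\chi^0,\dots,\chi^n$ be independent and uniform on $\{\pm1\}^N$. For $1\le k\le n$, let $b^k$ be an $\ell\times N$ array that is a function of $\chi^{k-1}$, and set $Y^k_{ti}=\chi^k_ib^k_{ti}$. Let $\Gamma^k$ be independent arrays with i.i.d. $\mathsf N(0,\Sigma^k)$ columns. Put

$$
Y=\sum_kY^k,\qquad \Gamma=\sum_k\Gamma^k,\qquad \Delta=\sum_k\max_{t,t',i}\big|\mathbb E\,b^k_{ti}b^k_{t'i}-\Sigma^k_{tt'}\big|.
$$

**Lemma 3.2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If $\Delta=0$ and the third derivative of $F$ has operator norm at most $K$, then*

$$
|\mathbb EF(Y)-\mathbb EF(\Gamma)|\le CK\sum_k\big(\mathbb E\|Y^k\|^3+\mathbb E\|\Gamma^k\|^3\big).
$$

*(b) Let $F(z)=\exp\sum_{t,i}g_{ti}(z_{ti})$, where $|g_{ti}^{(j)}|\le\Lambda^j$ for $j=1,2,3$. Suppose $|b^k_{ti}|\le b$, $\Sigma^k_{tt}\le b^2$, and $\theta:=\Lambda\ell b\sqrt N\le c$. Then*

$$
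\mathbb EF(Y)\le\exp\big(Cn\theta^3+C\Lambda^2\ell^2N\Delta\big)\,\mathbb EF(\Gamma).
$$

The proof is in Appendix C. Part (b) remains useful when $\mathbb EF(\Gamma)$ is exponentially small, as it will be in Section 4.

### 3.2 The polynomial network

We treat both capacities together. Set $L=\log N$ for $P_T$ and $L=(d+1)\log N$ for $P_S$. Let $P_0=1/(2VL)$, and fix a small $\varepsilon>0$.

**Success.** Suppose $P\le(1-\varepsilon)P_0$. Given $\xi^\nu$, the sum $\sum_{\mu\ne\nu}(f^i_{\mu\nu})^2$ has i.i.d. terms and is stochastically increasing in $P$. By Lemma A.1(a), w.h.p. it is at most $(1-\varepsilon/2)/(2L)$ for all $i,\nu$. There are at most $e^L$ relevant pairs $(i,\nu)$. By (5) and a union bound, w.h.p. all of them are correct.

**Failure.** Suppose $P\ge(1+\varepsilon)P_0$, with no upper bound on $P$. Fix a set $R$ of $n_1=\lfloor N/\log N\rfloor$ neurons. For $P_T$, let $B=\{0\}$. For $P_S$, let $B$ be a fixed set of $\lfloor N^d/\log^2N\rfloor$ transitions. Put $n_2=|B|$, so that $\log(n_1n_2)\sim L$. We remove the rows in $R$ from the coefficients by setting

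$$
a_{\mu\nu}=\Big(\frac1{N-1}\sum_{j\notin R}\xi_j^\mu\xi_j^\nu\Big)^d.
$$

Let $v=PV$ and $r=(\mathbb EZ^d)^2/\mathbb EZ^{2d}$. The patterns in $B$ have pairwise overlaps $o(1)$ w.h.p. Convergence of moments in the central limit theorem and Lemma A.1(a) therefore give the following estimates w.h.p., uniformly over $i\in R$ and distinct $\nu,\nu'\in B$:

$$
\sum_{\mu\notin B}a_{\mu\nu}^2\sim v,\qquad \sum_{\mu\notin B}a_{\mu\nu}a_{\mu\nu'}=(r+o(1))v,\qquad \sum_{\mu\notin B}a_{\mu\nu}^4=O(v^2/P), \tag{6}
$$

$$
\sum_{\mu\notin B}(f^i_{\mu\nu}-a_{\mu\nu})^2+\sum_{\mu\in B\setminus\{\nu\}}(f^i_{\mu\nu})^2=o(v). \tag{7}
$$

By (5) and (7), w.h.p. and uniformly on $R\times B$,

$$
X_{i\nu}=-\xi_i^{\nu+1}\sum_{\mu\notin B}a_{\mu\nu}\xi_i^{\mu+1}+o(\sqrt{vL}).
$$

Condition on the rows outside $R$ and on the bits $\xi_i^{\nu+1}$ with $\nu\in B$. The displayed sums are now linear forms in independent signs. Different neurons use disjoint sets of signs.

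We check that $r\le1/(d+1)$. For odd $d$ we have $r=0$. For even $d$,

$$
\frac1r=\frac{d+1}{1}\cdot\frac{d+3}{3}\cdots\frac{2d-1}{d-1}\ge d+1.
$$

Hence $n_1\ge(n_1n_2)^{r-o(1)}$, and (6) supplies the other hypotheses of Lemma 3.1. Since $2vL\ge1+\varepsilon$, w.h.p. some $X_{i\nu}$ exceeds one. This proves Theorem 2.1. ∎

### 3.3 The exponential network

Here $f^i_{\mu\nu}=e^{-2\lambda k}$, where $k$ is the distance between $\xi^\mu$ and $\xi^\nu$ outside coordinate $i$. Call $\mu$ *near* $(i,\nu)$ if $k\le\delta N$, and *far* otherwise.

Given $\eta>0$, we choose $\delta>0$ so small that two properties hold. First, the probability of being near is at most $2^{-N}e^{\eta N}$. Second, far patterns contribute a fraction $1-o(1)$ of $V$. The second property holds because weighting by $f^2$ makes $k$ binomial with parameter $e^{-4\lambda}/(1+e^{-4\lambda})$.

Far coefficients are exponentially small. Lemma A.1(b) therefore applies to sums of their squares and products, simultaneously over all indices used below.

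**A single transition.** Let $P_0=1/(2V\log N)$, and first suppose $P\le(1-\varepsilon)P_0$. Since $\beta<2$, for small $\eta$ there is w.h.p. no $\mu\neq0$ near any $(i,0)$. By Lemma A.1(b), $\sum_{\mu\ne0}(f^i_{\mu0})^2\le(1-\varepsilon/2)/(2\log N)$ for all $i$. Success follows from (5).

Now suppose $P\ge(1+\varepsilon)P_0$. The terms $\mu=\pm1$ are w.h.p. exponentially small. Conditional on $\xi^0,\xi^1$, the other terms form a sum $Y$ as in Lemma 3.2, with $\ell=1$, $\Sigma^k=V$ and $\Delta=0$.

Set $s^2=(P-3)V$ and $u^2=2\log N/(1+\varepsilon/4)$, so that $us\ge1+c$. Let $g$ be a smooth step from one on $(-\infty,u]$ to zero on $[u+1,\infty)$. Define $F(z)=\prod_ig(-\xi_i^1z_i/s)$. The success probability is at most $\mathbb EF(Y)+o(1)$, and Lemma 3.2(a) gives

$$
\mathbb EF(Y)\le\Phi(u+1)^N+\frac{CN^3}{s}\,\frac{\mathbb Ef(m)^3}{V}
=\Phi(u+1)^N+\frac{CN^3}{s}\Big(\frac{1+e^{-6\lambda}}{1+e^{-4\lambda}}\Big)^{N-1}\longrightarrow0.
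$$

Thus $P_T\sim P_0$.

**Conflicts.** Call $\mu\ne\nu$ a *conflict* if, for some $i$, the two patterns agree outside coordinate $i$ while $\xi_i^{\mu+1}\ne\xi_i^{\nu+1}$. In that case $h_i(\xi^\mu)=h_i(\xi^\nu)$, so one of the two transitions fails.

Suppose $P\sqrt N\,2^{-N/2}\to x\in[0,\infty)$. For $0\le\mu$ and $\mu+2\le\nu\le P-2$, consider the event that $\mu,\nu$ form a conflict at distance exactly one. It has probability $N2^{-N-1}$, so the expected number of such events tends to $x^2/4$. The probability of any other conflict is $o(1)$.

Each event involves four patterns and shares a pattern with $O(P)$ other events. Any two distinct events occur together with probability at most $N^24^{-N}$, because the distances of two distinct pairs are independent. Since $P^3N^24^{-N}\to0$, Lemma A.3 yields

$$
\mathbb P(\text{no conflict})\longrightarrow e^{-x^2/4}. \tag{8}
$$

The counted events remain conflicts in every longer cycle. Hence $e^{-x^2/4}+o(1)$ also bounds the success probability for all larger $P$.

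**Success in the absence of conflicts.** Let $P_1=1/(2VN\log\beta)$, and suppose $P\le\min\{(1-\varepsilon)P_1,2^{N/2}\}$. For small $\eta$, we have $NP^3(2^{-N}e^{\eta N})^2\to0$. So w.h.p. each $(i,\nu)$ has at most one near pattern other than $\nu$.

By Lemma A.1(b), the squared far coefficients sum to at most $(1-\varepsilon/2)/(2N\log\beta)$. By (5), w.h.p. the far part of every $X_{i\nu}$ is then less than $1-\varepsilon/8$. Choose $K$ with $e^{-2\lambda K}<\varepsilon/8$. An error is possible only if $(i,\nu)$ has a near pattern at distance at most $K$.

This last condition does not involve row $i$, and the expected number of pairs $(i,\nu)$ satisfying it is at most $N^{K+2}$. A second use of (5) shows that w.h.p. all of their far parts are less than $1-e^{-2\lambda}$. An error therefore requires a near pattern at distance zero with the opposite successor bit. That is a conflict.

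If $\beta>\sqrt2$, then $P_1\gg2^{N/2}$, and (8) gives the second formula for $P_S$. If $\beta\le\sqrt2$, then $P_1=o(2^{N/2}/\sqrt N)$, and we obtain $P_S\ge(1-o(1))P_1$.

**Failure when $\beta\le\sqrt2$.** Suppose $P\ge(1+\varepsilon)P_1$. By (8), we may assume $P\le2^{N/2}$. Take $i=1$ and a fixed set $B$ of $n_2=\lfloor Pe^{-2\eta N}\rfloor$ transitions. W.h.p., no $(1,\nu)$ with $\nu\in B$ has a near pattern other than $\nu$.

If two patterns of $B$ are at distance $k$ outside coordinate $1$, then for $\mu\notin B$,

$$
\mathbb E\big[f^1_{\mu\nu}f^1_{\mu\nu'}\mid\xi^\nu,\xi^{\nu'}\big]=V(\cosh2\lambda)^{-k}.
$$

Put $v=PV$. By Lemma A.1(b), the vectors $(f^1_{\mu\nu})_{\mu\notin B}$ have squared norms $(1+o(1))v$ and pairwise inner products $o(v)$. Their entries are exponentially small. The squared coefficients inside $B$ sum to $o(v)$, so by (5) those terms contribute $o(\sqrt{vN})$ uniformly.

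Condition as in Section 3.2, and apply Lemma 3.1 with $n_1=1$ and $r=0$. For small $\eta$ we have $2v\log n_2\ge1+\varepsilon/2$. Hence some transition fails w.h.p. This proves Theorem 2.2. ∎

## 4 Proof of Theorem 2.3

Put $\ell=\lfloor N^{1/40}\rfloor$. We first show that the recursion is accurate at every step, and then use its stability.

**Proposition 4.1.** *Fix $\varepsilon\in(0,1)$. W.h.p., every run $(\nu,s)$ with $1\le s\le\ell$ and $M^\nu_0,\dots,M^\nu_{s-1}\ge\varepsilon$ satisfies $|M^\nu_s-\Psi(M^\nu_{s-1})|\le\varepsilon$.*

### 4.1 Reduction to independent neurons

In networks with Gaussian couplings, fixing the covariance of the trajectory makes the neurons independent. This idea is due to Ben Arous and Guionnet (1995), and Moynot and Samuelides (2002) used it in discrete time. We combine it with Lemma 3.2(b), after setting aside the patterns whose overlaps are too large to be replaced.

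Set

$$
a=\frac{\ell\log N}{\sqrt N},\qquad \rho=\frac{\varepsilon}{2\sqrt\ell},\qquad \tau=\frac1{\ell^2\log^2N}.
$$

Let $\mathcal G$ be the event that distinct patterns have overlap at most $a$ in absolute value, and that every matrix of $\ell$ consecutive patterns has operator norm at most $2\sqrt N$. It holds w.h.p. by Hoeffding's inequality and Lemma A.2.

Fix a cue and label it $0$. Write $x^t=T^t(\xi^0)$ and $M_t=M_t^0$. Throughout, the coefficient of a transition that is not stored is zero. Define

$$
H_t=\{\mu\ne t:\ |\langle\xi^\mu,x^t\rangle|>a\}.
$$

On $\mathcal G$ we have $H_0=\emptyset$. Call step $s\ge1$ *irregular* if

$$
|\langle\xi^s,x^s\rangle-\Psi(M_{s-1})|>\varepsilon\qquad\text{or}\qquad \sum_{\mu\in H_s}\langle\xi^\mu,x^s\rangle^2>\rho^2. \tag{9}
$$

Let $\mathcal E$ be the event that $\mathcal G$ holds and that the run has a first irregular step $s\le\ell$, with $M_0,\dots,M_{s-1}\ge\varepsilon$. We will prove

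$$
\mathbb P(\mathcal E)\le e^{-cN/\ell}. \tag{10}
$$

A union bound over the cues then gives the proposition.

**Recording the overlaps.** Suppose $\mathcal E$ occurs. Then $|H_t|\le\rho^2/a^2$ for $t<s$. If $H_s$ has more than $\lceil\rho^2/a^2\rceil$ elements, replace it by a subset of that size. This preserves (9). Let

$$
I=\{0,\dots,s\}\cup H_s\cup\bigcup_{t<s}(H_t+1).
$$

For large $N$ we have $|I|\le a^{-2}$. The *record* $R$ consists of:

- the integer $s$ and the sets $I,H_s$;
- the Gram matrix $Q=(\langle x^t,x^{t'}\rangle)_{t,t'<s}$;
- the overlaps $\langle\xi^\mu,x^t\rangle$ for $t<s$ and $\mu\in I\cup(I-1)$.

Each overlap takes at most $N+1$ values. The number of possible records is therefore at most

$$
\exp(C\ell a^{-2}\log N)=e^{o(N/\ell)}. \tag{11}
$$

For $\mu\in I$, the record determines $c_t^\mu=\langle\xi^{\mu-1},x^t\rangle^d$. Every record that can arise on $\mathcal E$ satisfies

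$$
c_{s-1}^s=M_{s-1}^d,\qquad \sum_{\mu\in I\setminus\{s\}}(c_{s-1}^\mu)^2\le2\rho^4,\qquad \lambda_{\min}(Q)\ge\varepsilon^2/36. \tag{12}
$$

Indeed, the sum is at most $\rho^4+|I|a^4$ because $d\ge2$. For the last claim, consider $O=(\langle\xi^j,x^t\rangle)_{j,t<s}$. Its diagonal entries are at least $\varepsilon$. Its off-diagonal part has squared Frobenius norm at most $\ell\rho^2+\ell^2a^2=\varepsilon^2/4+o(1)$. Thus $\|Ou\|\ge\varepsilon\|u\|/3$ for all $u$. On $\mathcal G$, we also have $\|Ou\|^2\le4u^\top Qu$.

**Bounding the indicator of a trajectory.** For $\mu\notin I$ and $t<s$, define

$$
b^\mu_{ti}=\langle\xi^{\mu-1},x^t\rangle_i^d\;\mathbf 1\{|\langle\xi^{\mu-1},x^t\rangle|\le a\},\qquad Y_{ti}=\sum_{\mu\notin I}\xi_i^\mu b^\mu_{ti}.
$$

Along the actual trajectory, all these indicators equal one by the definition of $I$.

For $\mu\in I$, replacing $\langle\xi^{\mu-1},x^t\rangle_i^d$ by $c_t^\mu$ costs at most $C(|\langle\xi^{\mu-1},x^t\rangle|+N^{-1})/N$. The squares of these overlaps sum to at most $1+\rho^2+|I|a^2\le3$. By Cauchy–Schwarz,

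$$
\Big|h_i(x^t)-\sum_{\mu\in I}c_t^\mu\xi_i^\mu-Y_{ti}\Big|\le CN^{-1/2}\le\tau\log N. \tag{13}
$$

Let $S(u)=1/(1+e^{-u})$ and

$$
\varphi(u)=(1+N^{-1})\,S(u/\tau+2\log N).
$$

Then $\varphi(u)\ge1$ for $u\ge-\tau\log N$, and $|(\log\varphi)^{(j)}|\le\tau^{-j}$ for $j=1,2,3$.

Now consider arbitrary sign arrays $z=(z^\mu)_{\mu\in I}$ and $x=(x^1,\dots,x^s)$, with $x^0=z^0$. Let $\mathcal A_R$ be the set of pairs $(z,x)$ such that:

- the Gram matrix and the overlaps $\langle z^\mu,x^t\rangle$, for $t<s$, agree with $R$;
- condition (9) holds with $z$ in place of $\xi$ and with the recorded set $H_s$.

The actual trajectory satisfies $x_i^{t+1}h_i(x^t)\ge0$. Therefore (13) gives

$$
\mathbb P(\mathcal E)\le\sum_R\ \sum_{(z,x)\in\mathcal A_R}2^{-N|I|}\ \mathbb E\prod_{t<s}\prod_{i\le N}\varphi\Big(x_i^{t+1}\Big[\sum_{\mu\in I}c_t^\mu z_i^\mu+Y_{ti}\Big]\Big). \tag{14}
$$

In each summand the states $x^t$ are deterministic, and $\xi^\mu=z^\mu$ for $\mu\in I$. The expectation is over the remaining patterns, which are independent and uniform.

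**Replacing the crosstalk.** Let $\bar b^\mu_t$ be defined like $b^\mu_{ti}$, with $\langle\cdot,\cdot\rangle$ in place of $\langle\cdot,\cdot\rangle_i$. Set

$$
\Sigma^\mu_{tt'}=\mathbb E\,\bar b^\mu_t\bar b^\mu_{t'},\qquad \Sigma=\sum_{\mu\notin I}\Sigma^\mu.
$$

The matrix $\Sigma$ depends only on $R$. If $\mu-1\in I$, the relevant overlaps are recorded. Otherwise, the joint law of $\bar b^\mu_t$ and $\bar b^\mu_{t'}$ depends only on $Q_{tt'}$. We claim that, uniformly in $R$,

$$
\Sigma_{tt}=\sigma^2+o(1),\qquad \lambda_{\min}(\Sigma)\ge c. \tag{15}
$$

Terms with $\mu-1\in I$ are positive semidefinite and contribute at most $|I|a^{2d}=o(1)$ to the diagonal. There are $P-O(|I|)$ other stored transitions. For each of them, truncation changes the entries by at most $4e^{-Na^2/2}$. This proves the first claim.

For the second, project the functions $\xi\mapsto\langle\xi,x^t\rangle^d$ onto the Walsh polynomials of degree exactly $d$. Their Gram matrix has entries $d!N^{-d}(Q_{tt'}^d+O(N^{-1}))$. The Schur product theorem shows that the entrywise $d$-th power of $Q$ has smallest eigenvalue at least $\lambda_{\min}(Q)$. The claim now follows from (12).

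List the indices outside $I$ in cyclic order starting after $0$. Each $b^\mu$ is either constant or a function of the preceding pattern in this list. Lemma 3.2(b) thus applies with $\Lambda=1/\tau$, $b=(2a)^d$ and $n\le2P$.

To bound $\Delta$, first take $\mu-1\notin I$. The $L^2$ norms of $\bar b^\mu_t$ and $b^\mu_{ti}-\bar b^\mu_t$ are $O(N^{-d/2})$ and $O(N^{-(d+1)/2})$, respectively. The remaining indices contribute $O(|I|a^{2d-1}/N)$ in total. Hence $\Delta=O(N^{-1/2})$.

Also, $\theta\le\ell^{d+3}N^{(1-d)/2}(\log N)^C=o(1)$. The exponent in Lemma 3.2(b) is at most

$$
\big(\ell^{3d+9}N^{(3-d)/2}+\ell^6N^{1/2}\big)(\log N)^C\le N^{7/8}(\log N)^C=o(N/\ell).
$$

After replacement, the expectation in (14) factors over neurons. Let $G\sim\mathsf N(0,\Sigma)$, and define a measure on $\{\pm1\}^I\times\{\pm1\}^s$ by

$$
\pi_R(z,x)=2^{-|I|}\,\mathbb E\prod_{t<s}\varphi\Big(x^{t+1}\Big[\sum_{\mu\in I}c_t^\mu z^\mu+G_t\Big]\Big).
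$$

Using (11), we arrive at

$$
\mathbb P(\mathcal E)\le e^{o(N/\ell)}\max_R\pi_R^{\otimes N}(\mathcal A_R). \tag{16}
$$

**Controlling the product measure.** Let $\pi_0$ be the probability law in which $z$ is uniform and $x^{t+1}=\operatorname{sign}(\sum_\mu c_t^\mu z^\mu+G_t)$. Then $\pi_R\ge\pi_0$. Moreover,

$$
\varphi(u)+\varphi(-u)=(1+N^{-1})(1+w(u)),
$$

where $w(u)=S(u/\tau+2\log N)-S(u/\tau-2\log N)$. This function is nonnegative and has integral $4\tau\log N$.

By (15), the conditional density of each $G_t$ given the earlier coordinates is bounded by $C$. Successive conditioning therefore gives, for every $z$,

$$
1\le2^{|I|}\sum_x\pi_R(z,x)\le(1+N^{-1})^\ell(1+C\tau\log N)^\ell\le1+\omega,\qquad \omega=\frac C{\ell\log N}. \tag{17}
$$

We may thus normalize $\pi_R$ to a probability law $\bar\pi$, at the cost of another factor $e^{o(N/\ell)}$ in (16). It remains to bound the two alternatives in (9) under $\bar\pi^{\otimes N}$.

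By (12), (15) and (17), the mean of $z^sx^s$ under $\bar\pi$ is $\Psi(M_{s-1})+o(1)$. Hoeffding's inequality bounds the first alternative by $e^{-cN}$.

For the second, note that $\mathbb E_{\pi_0}[x^s\mid z]$ is a $C$-Lipschitz function of $\sum_\mu c_{s-1}^\mu z^\mu$. Consequently, $|\mathbb E_{\pi_0}z^\mu x^s|\le C|c_{s-1}^\mu|$. Since $s\notin H_s$, every unit vector $u\in\mathbb R^{H_s}$ satisfies

$$
\Big|\mathbb E_{\bar\pi}\,x^s\sum_{\mu\in H_s}u_\mu z^\mu\Big|\le C\rho^2+\omega=o(\rho),
$$

by (12) and (17). The variable inside the expectation is uniformly sub-Gaussian, because the law of $z$ has density at most two relative to the uniform law.

If the second alternative occurs, the empirical mean of this variable exceeds $\rho/2$ for some $u$ in a $1/2$-net of the sphere. This has probability at most $5^{|H_s|}e^{-cN\rho^2}\le e^{-c'N/\ell}$. Together with (16), this proves (10) and Proposition 4.1. ∎

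### 4.2 Convergence of the overlap

The map $\Psi$ is increasing on $[0,1]$, and $\Psi(1)<1$. Thus $m_t$ decreases to the largest fixed point $m_*$.

Let $g(y)=\operatorname{erf}(y)^d/(\sqrt2y)$. For $m>0$ and $y=m^d/(\sqrt2\sigma)$, the difference $\Psi(m)-m$ has the sign of $g(y)-\sigma$. Furthermore,

$$
\frac{yg'(y)}{g(y)}=\frac{d}{\int_0^1e^{y^2(1-u^2)}\,du}-1
$$

is strictly decreasing. Hence $g$ rises strictly from zero to $\sigma_d$ and then falls strictly to zero.

Every $m_t$ is positive. Proposition 4.1, with $\varepsilon$ arbitrarily small, therefore gives uniform convergence of $M_t^\nu$ to $m_t$ for each fixed $t$. If $\sigma>\sigma_d$, then $m_*=0$, which proves (b).

If $\sigma<\sigma_d$, then $m_*>0$. For all small $\eta>0$, the map $\Psi$ sends $[m_*-\eta,m_*+\eta]$ into its interior. Choose $\varepsilon<m_*-\eta$ smaller than the distance from this image to the endpoints. W.h.p., the overlaps enter the interval after boundedly many steps. Proposition 4.1 then keeps them there up to time $\ell$. This proves (a). ∎

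## References

- S. Amari. Learning patterns and pattern sequences by self-organizing nets of threshold elements. *IEEE Trans. Comput.*, 1972.
- R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 1989.
- G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields*, 1995.
- A. Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. *J. Appl. Probab.*, 1999.
- P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
- H. T. Chaudhry, J. A. Zavatone-Veth, D. Krotov and C. Pehlevan. Long sequence Hopfield memory. *NeurIPS*, 2023. arXiv:2306.04532.
- M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.*, 2017.
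- A. Düring, A. C. C. Coolen and D. Sherrington. Phase diagram and storage capacity of sequence processing neural networks. *J. Phys. A*, 1998.
- J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.
- J. Komlós and R. Paturi. Convergence results in an associative memory model. *Neural Networks*, 1988.
- D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.
- C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 2024.
- R. McEliece, E. Posner, E. Rodemich and S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, 1987.
- M. Mishima, A. Sakata and K. Mimura. Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity. arXiv:2609.13987, 2026.
- O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Related Fields*, 2002.
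- C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. *Neural Networks*, 1988.
- H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.
- H. Sompolinsky and I. Kanter. Temporal association in asymmetric neural networks. *Phys. Rev. Lett.*, 1986.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Technical lemmas

**Lemma A.1.**

*(a) Consider at least $\sqrt N$ i.i.d. variables whose moments of each fixed order are bounded uniformly in $N$. For every fixed $K$, their average is within $N^{-1/8}$ of its mean with probability $1-O(N^{-K})$.*

*(b) Consider a sum of independent variables in $[0,e^{-cN}]$ with total mean at most $v$, where $v\ge N^{-2}$. For large $N$, it is within $v/N$ of its mean with probability at least $1-\exp(-e^{c'N})$.*

*Proof.* For (a), the centered average of $k$ terms has $2j$-th moment $O(k^{-j})$. Apply Markov's inequality with $j$ large. Part (b) is Bernstein's inequality with variance at most $ve^{-cN}$. ∎

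**Lemma A.2** (Vershynin, 2018, Theorem 4.6.1). *An $N\times k$ matrix of independent signs has operator norm at most $\sqrt N+C\sqrt k+u$ with probability at least $1-2e^{-cu^2}$.*

**Lemma A.3** (Arratia et al., 1989). *Suppose each event $A_j$ is independent of the family of events outside a neighborhood $\mathcal N_j\ni j$. Then the probability that no event occurs differs from $\exp(-\sum_j\mathbb P(A_j))$ by at most*

$$
\sum_j\sum_{k\in\mathcal N_j}\mathbb P(A_j)\mathbb P(A_k)+\sum_j\sum_{k\in\mathcal N_j\setminus\{j\}}\mathbb P(A_j\cap A_k).
$$

## Appendix B. Proof of Lemma 3.1

By scaling, assume $v=1$. Write $a_*=\max_{j,k}\|a_{jk}\|_\infty$.

**Comparison with Gaussian variables.** We use an interpolation familiar from spin glass universality (Carmona and Hu, 2006). Fix $K>0$, let $\gamma=K\sqrt{\log n}$, and set

$$
F(y)=\gamma^{-1}\log\sum_{j,k}e^{\gamma a_{jk}\cdot y}.
$$

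This differs from the maximum by at most $\sqrt{\log n}/K$. Let $\mathbb E_y$ denote averaging over $a=a_{jk}$ with weights proportional to $e^{\gamma a\cdot y}$. Then $|\partial_\mu^3F(y)|\le8\gamma^2\mathbb E_y|a_\mu|^3$. Since $\gamma a_*=o(1)$, changing one coordinate of $y$ by at most two changes the weights by a bounded factor.

Put $y_u=\sqrt u\,\chi+\sqrt{1-u}\,g$, with $g$ standard Gaussian. Apply integration by parts to $g_\mu$. For $\chi_\mu$, use

$$
|\mathbb E\chi_\mu\phi(\chi_\mu)-\mathbb E\phi'(\chi_\mu)|\le\sup_{[-1,1]}|\phi''|.
$$

The second-order terms cancel, leaving

$$
\Big|\frac d{du}\mathbb EF(y_u)\Big|\le C\gamma^2\,\mathbb E\,\mathbb E_{y_u}\sum_\mu|a_\mu|^3\le C\gamma^2a_*=o(\sqrt{\log n}).
$$

As $K$ is arbitrary, the expected maxima for $\chi$ and $g$ differ by $o(\sqrt{\log n})$. The maximum for $\chi$ has bounded variance by the Efron–Stein inequality. It therefore suffices to bound the Gaussian expectation from below.

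**The Gaussian maximum.** Let $Z_j,Z_{jk}$ be independent standard normals. The increments of $a_{jk}\cdot g$ have variances at least $1-o(1)$ times those of

$$
W_{jk}=\sqrt r\,Z_j+\sqrt{1-r}\,Z_{jk}.
$$

By the Sudakov–Fernique inequality, it is enough to show that $\mathbb E\max W_{jk}\ge(1-o(1))\sqrt{2\log n}$. This is standard when $r=0$.

For $r>0$, count the indices $j$ with $Z_j\ge(1-\eta)\sqrt{2r\log n}$. The count is binomial with mean $n_1n^{-r(1-\eta)^2-o(1)}\to\infty$. It is therefore at least $n_1n^{-r}$ w.h.p.

These indices carry at least $n^{1-r}$ independent variables $Z_{jk}$. W.h.p., one of them exceeds $(1-\eta)\sqrt{2(1-r)\log n}$. At that pair, $W_{jk}\ge(1-\eta)\sqrt{2\log n}$. The negative part of the maximum has bounded expectation, so letting $\eta\downarrow0$ completes the proof. ∎

## Appendix C. Proof of Lemma 3.2

Consider the hybrid sums

$$
U_k=Y^1+\cdots+Y^k+\Gamma^{k+1}+\cdots+\Gamma^n,
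$$

and set $Y^0=0$. With $W=\sum_{j\le k-2}Y^j+\sum_{j>k}\Gamma^j$, we can write

$$
U_k=W+D,\qquad U_{k-1}=W+D',\qquad D=Y^{k-1}+Y^k,\qquad D'=Y^{k-1}+\Gamma^k.
$$

Condition on $\chi^0,\dots,\chi^{k-2}$ and on $\Gamma^j$ for $j>k$. This fixes $W$ and $b^{k-1}$. Both $D$ and $D'$ are centered, and in each of them the two summands are uncorrelated.

Entries belonging to different neurons are uncorrelated as well. Within a neuron, the covariances of $D$ and $D'$ differ entrywise by at most the $k$-th summand $\Delta_k$ of $\Delta$.

If $\Delta=0$, the second-order Taylor expansions at $W$ have equal expectations. Summing the remainders proves (a).

For (b), let $D$ denote either increment, and put

$$
A=\nabla\log F(W)\cdot D,\qquad B=\Lambda\|D\|.
$$

Each of the two summands of $A$ is sub-Gaussian with variance parameter at most $N(\Lambda\ell b)^2=\theta^2$. Also, $\|Y^j\|^2$ and $\mathbb E\|\Gamma^j\|^2$ are at most $\ell Nb^2$. Hence $A$ and $B$ both have sub-Gaussian norm at most $C\theta$.

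The function $q(u)=\log F(W+uD)-\log F(W)$ satisfies $q'(0)=A$, $|q''|\le B^2$ and $|q'''|\le B^3$. On $[0,1]$, it follows that

$$
|(e^q)'''|\le e^{|A|+B^2}\big[B^3+3B^2(|A|+B^2)+(|A|+B^2)^3\big].
$$

For small $\theta$, the right side has expectation $O(\theta^3)$. Thus, conditionally,

$$
\frac{\mathbb EF(W+D)}{F(W)}=1+\frac{\mathbb E\,D^\top\nabla^2F(W)D}{2F(W)}+O(\theta^3).
$$

The middle term is bounded by $\mathbb E(A^2+B^2)=O(\theta^2)$, so the whole expression is at least $1/2$.

Every entry of $\nabla^2F/F$ is at most $2\Lambda^2$ in absolute value. The middle terms for the two increments therefore differ by at most $\Lambda^2\ell^2N\Delta_k$. We conclude that

$$
\mathbb EF(U_k)\le\big(1+C\theta^3+C\Lambda^2\ell^2N\Delta_k\big)\,\mathbb EF(U_{k-1}).
$$

Multiplying over $k$ proves (b). ∎

## Appendix D. Proof of Theorem 2.4

Failure for $\alpha>\alpha_d$ follows from Theorem 2.3(b). For success we take a union bound over error sets, as in Newman (1988) and Komlós and Paturi (1988). We apply it to whole excursions, so that the choice of the initial errors is counted only once.

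Fix an integer $L\ge1$ and $0<\delta_1\le1/(10d)$. Put $\delta_0=\delta_1/L$ and $r=2(3/4)^d$. We will prove permanent recall whenever

$$
\frac{(1-5d\delta_1)^2}{2\sigma^2(1+(L-1)r)}>\Big(1+\frac1L\Big)\log\frac e{\delta_0}. \tag{18}
$$

**Small overlaps.** Define

$$
b_i^\mu(x)=\langle\xi^\mu,x\rangle_i^d\,\mathbf 1\{|\langle\xi^\mu,x\rangle_i|\le N^{-1/3}\},\qquad K_i(x,x')=\sum_\mu b_i^\mu(x)b_i^\mu(x').
$$

For fixed $i,x,x'$, the summands are independent and bounded by $N^{-4/3}$. Their total variance is $O(N^{-d})$. Bernstein's inequality bounds the probability of any fixed deviation by $e^{-cN^{4/3}}$.

A union bound over the $N4^N$ choices shows that, w.h.p. and uniformly,

$$
K_i(x,x')=\alpha\,\mathbb E(ZZ')^d+o(1), \tag{19}
$$

where $Z,Z'$ are standard normals with correlation $q=\langle x,x'\rangle$. When $x=x'$, the main term is $\sigma^2$.

In general, $ZZ'=\frac{1+q}2Z_1^2-\frac{1-q}2Z_2^2$ for independent standard normals $Z_1,Z_2$. If $|q|\le1/2$, this gives $|ZZ'|^d\le(3/4)^d(Z_1^{2d}+Z_2^{2d})$. The main term in (19) is then at most $r\sigma^2$ in absolute value.

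**Large overlaps.** By Lemma A.2 and a union bound, w.h.p. every set of at most $N^{0.7}$ patterns has operator norm at most $(1+o(1))\sqrt N$. Also, w.h.p. all pairwise overlaps are $O(\sqrt{\log N/N})$.

On these events, any $x$ has $O(N^{2/3})$ overlaps exceeding $N^{-1/3}$ in absolute value. Suppose $\operatorname{dist}(x,\xi^\nu)\le\delta_1N$. Writing $x=\xi^\nu+(x-\xi^\nu)$ and using the triangle inequality gives

$$
\sum_{\mu\ne\nu:\ |\langle\xi^\mu,x\rangle_i|>N^{-1/3}}\langle\xi^\mu,x\rangle_i^2\le4\delta_1+o(1). \tag{20}
$$

Since $d\ge2$, these patterns change each field by at most $4\delta_1+o(1)$. From now on we work on the events described in these two steps.

**Excursions.** Suppose a trajectory starts with at most $\delta_0N$ errors and later has more than $\delta_1N$. Go back to the last earlier time with at most $\delta_0N$ errors. Label that time and its target pattern $0$.

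Let $E_t$ be the error set at time $t$. Let $k$ be the first time at which

$$
D=|E_1|+\cdots+|E_k|\ge\delta_1N.
$$

Then $k\le L$ and $|E_t|>\delta_0N$ for $1\le t\le k$. Moreover, $|E_t|\le\delta_1N$ for $t<k$.

Fix such sets $E_0,\dots,E_k$, and condition on $\xi^0,\dots,\xi^L$. This fixes the states $x^0,\dots,x^k$. Put

$$
g_i(x)=\sum_{\mu=L+1}^{P-2}\xi_i^{\mu+1}b_i^\mu(x).
$$

The signal at each step is at least $1-2d\delta_1-o(1)$. The $L+2$ omitted terms with small overlaps contribute $o(1)$. By (20), an error at $i\in E_t$ therefore requires $-\xi_i^tg_i(x^{t-1})\ge1-5d\delta_1$. Summing over the errors gives

$$
-\sum_{t=1}^k\sum_{i\in E_t}\xi_i^tg_i(x^{t-1})\ge(1-5d\delta_1)D. \tag{21}
$$

Reveal the remaining patterns in increasing order. The left side of (21) is a martingale, and each increment is a linear form in fresh signs with predictable coefficients.

Distinct states among $x^0,\dots,x^{k-1}$ have absolute overlap at most $4\delta_1+o(1)\le1/2$. By (19), the squared coefficients of the martingale sum to at most

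$$
\big(\sigma^2(1+(L-1)r)+o(1)\big)D.
$$

Let $A$ denote the left side of (18). The exponential supermartingale obtained from $\cosh u\le e^{u^2/2}$ shows that (21) and this variance bound occur together with probability at most $e^{-(A-o(1))D}$.

For given sizes, the error sets can be chosen in at most

$$
(e/\delta_0)^{\delta_0N+D}\le(e/\delta_0)^{(1+1/L)D}
$$

ways. There are only polynomially many choices of the sizes, of $k$, and of the initial position. Under (18), the total probability of an excursion is therefore $o(1)$. No union bound over time is needed, because every possible initial state has been included.

**Choosing the parameters.** With $L=1$ and $\delta_1=1/(10d)$, condition (18) becomes $\sigma^{-2}>16\log(10ed)$.

For large $d$, take $L=\lceil\log d\rceil$ and $\delta_1=1/(d\log d)$. Condition (18) then becomes

$$
\sigma^{-2}>2\big(1+O(1/\log d)\big)\big(\log d+2\log\log d+O(1)\big)=2\log d+4\log\log d+O(1).
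$$

It remains to bound $\sigma_d$. By (4),

$$
\sigma_d^{-1}=\min_{z>0}\frac z{(1-2\Phi(-z))^d}.
$$

Set $z_0^2=2\log d-4\log\log d$. For $z\ge z_0$, the ratio is at least $z_0$. For $1\le z\le z_0$, it is at least $e^{2d\Phi(-z_0)}\ge\exp(c\log^{3/2}d)$, with $c$ absolute. For $z\le1$, the inequality $1-2\Phi(-z)\le0.8z$ bounds it below by $0.8^{-d}$. Hence $\sigma_d^{-1}\ge z_0$ for all large $d$. ∎
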